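# Saddle points can attract a sufficient descent three-term conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotfi and Hosseini proved that their three-term conjugate gradient method satisfies $\liminf\|g_k\|=0$ under the strong Wolfe conditions. We show that this cannot be strengthened to second-order stationarity, even for generic objectives and random starting points. We use their initial step guess, followed by secant interpolation when the guess is rejected. For all admissible parameters and every index $1\le i\le n-2$, there is an open set of nonsingular matrices of index $i$ such that any saddle point of a $C^2$ function with Hessian in this set attracts an open set of starting points. This happens, for instance, in rank-one approximation of positive definite matrices. We also construct a $C^2$-open set of objectives on which the method converges to a saddle from every point outside a prescribed, arbitrarily small ball. The range of indices is sharp for this line search.

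2020 *Mathematics Subject Classification.* 90C30, 90C26, 65K05.

*Keywords.* Unconstrained optimization; Three-term conjugate gradient method; Strong Wolfe line search; Saddle point

## 1. Introduction

This paper concerns the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is twice continuously differentiable with gradient $g$. A conjugate gradient (CG) method for (1) computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

where $d_k$ is built from $g_k=g(x_k)$ and the previous direction. The step $\alpha_k>0$ is required to satisfy the strong Wolfe conditions

$$f(x_k+\alpha_kd_k)-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{3}$$

$$|g(x_k+\alpha_kd_k)^Td_k|\le\sigma|g_k^Td_k|, \tag{4}$$

with $0<\delta<\frac12$ and $\delta<\sigma<1$. Cheng et al. [2] combined a CG parameter of Wei–Yao–Liu type [3] with the Dai–Liao term [4], which has a weight $t>0$. Lotfi and Hosseini [1] inserted this parameter into a three-term direction of Narushima et al. [5]. For the resulting method, TMLS-DL, they proved $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz near it. They also proved r-linear convergence for uniformly convex functions.

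For several simpler methods, more than stationarity is known. Gradient descent with a small constant step reaches strict saddle points only from a set of measure zero [6]. The same is true of the heavy-ball method with suitable parameters [7], and of gradient descent with a stabilized Armijo search and a generic initial step [8]. Muşat and Boumal [8, Remarks 6 and 12] give a function on which one gradient step sends the exterior of a ball to a saddle, but a perturbation of the step destroys that example. Attraction of open sets to nonminimizing points has recently been found in nonsmooth and sparse optimization [9, 10]. Counterexamples for CG and quasi-Newton methods such as [11, 12] are of another kind, since they exhibit trajectories on which the gradient does not tend to zero. We know of no published example of a nondegenerate saddle that robustly attracts a globally convergent CG method.

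In this paper, we construct such saddles for TMLS-DL. The line search tests the initial guess used in [1] and applies secant interpolation after a rejection. The *index* of a nondegenerate stationary point is the number of negative eigenvalues of its Hessian. For all admissible $t,\delta,\sigma$ and every index $1\le i\le n-2$, we prove the following.

- A saddle attracts an open set of starting points whenever its Hessian lies in a certain open set of matrices (Theorem 3.5). Small random or adversarial changes of the steps do not prevent this (Proposition 3.6).
- For an open set of positive definite matrices $Q$, the method applied to $\frac14\|xx^T-Q\|_F^2$ converges to an eigenvector of the $(i+1)$-st largest eigenvalue from an open set of starting points (Corollary 3.7).
- For a $C^2$-open set of objectives satisfying the assumptions of [1], one saddle attracts every point outside a prescribed, arbitrarily small ball (Theorem 4.1).

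The proofs study the normalized iteration on a quadratic as a dynamical system. This viewpoint goes back to Akaike [13]; see [14] for a recent open-set counterexample on convex quadratics for the Barzilai–Borwein method.

Section 2 states the algorithm and describes the mechanism. Sections 3 and 4 prove the local and global results. Section 5 shows that the hypotheses of the local result are needed.

## 2. Motivation and algorithm

Let $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. The directions of [1] are $d_0=-g_0$ and

$$d_k=-g_k+\beta_k\Big(d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_k\|^2}g_k\Big). \tag{5}$$

They satisfy $g_k^Td_k=-\|g_k\|^2$, and hence $\|d_k\|\ge\|g_k\|$. If $\theta_k$ is the angle between $g_k$ and $g_{k-1}$, the parameter of [1] can therefore be written as

$$\beta_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}(1-\cos\theta_k)-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{6}$$

We also use (5) in the form

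$$d_k=-a_kg_k+\beta_kd_{k-1},\qquad a_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}. \tag{7}$$

The line search in [1, Section 5] starts from the standard guess (see [15, Section 3.5])

$$\alpha_{0,0}=1,\qquad \alpha_{k,0}=\alpha_{k-1}\frac{g_{k-1}^Td_{k-1}}{g_k^Td_k}=\alpha_{k-1}\frac{\|g_{k-1}\|^2}{\|g_k\|^2}. \tag{8}$$

That paper does not specify what follows a rejection. With $\phi(\alpha)=f(x_k+\alpha d_k)$, we use the secant steps

$$\alpha_{k,j+1}=\alpha_{k,j}\frac{\phi'(0)}{\phi'(0)-\phi'(\alpha_{k,j})}. \tag{9}$$

Other choices are treated in Proposition 3.6. As usual in convergence analysis, the stopping tolerance is zero.

**Algorithm 2.1.** *TMLS-DL with secant interpolation*

*Step 0:* Fix $t>0$, $0<\delta<\frac12$, $\delta<\sigma<1$ and $x_0$. Put $k=0$ and $d_0=-g_0$. If $g_0=0$, stop.

*Step 1:* Let $\alpha_k$ be the first of $\alpha_{k,0},\alpha_{k,1},\alpha_{k,2}$ that is defined, positive, and satisfies (3) and (4). If there is none, take any positive step satisfying (3) and (4).

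*Step 2:* Apply (2) and increase $k$ by one. If $g_k=0$, stop.

*Step 3:* Obtain $d_k$ from (5) and (6), and return to Step 1.

For a given symmetric matrix $A$ with $d_k^TAd_k>0$, we write

$$\alpha_k^*=\frac{\|g_k\|^2}{d_k^TAd_k},\qquad \omega_k=\frac{\alpha_{k,0}}{\alpha_k^*}. \tag{10}$$

For $f=\frac12x^TAx$, the exact step is $\alpha_k^*$. The step $(1+\rho)\alpha_k^*$ gives $g_{k+1}^Td_k=\rho\|g_k\|^2$, and the last term of $\beta_{k+1}$ in (6) is then $-t\rho\alpha_k^*$.

Informally, the attraction comes from a cycle of three steps in a plane whose curvatures are positive and much smaller than $t$. The first step is exact. In the second, the guess (8) is accepted and overshoots slightly. The Dai–Liao term is then large, and the projection in (5) makes $a_k$ negative. The third step is very short in the plane, but its reversed gradient coefficient contracts the directions of negative curvature. Since the gradient hardly turns during this step, the factor $1-\cos\theta_k$ almost restarts the method, and the cycle repeats.

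## 3. Local Convergence Analysis

In this section, we construct the cycle and prove that it is stable. Fix $t,\delta,\sigma$ as in Step 0. For a small $\epsilon>0$, put

$$\bar\rho=\tfrac13\min\{\sigma,1-2\delta\},\qquad b=(2+\bar\rho)^{-1/2},\qquad \lambda_1=\frac{t\epsilon}{1+b},\qquad\lambda_2=\frac{t\epsilon}{1-b}.$$

Note that $\frac13<b^2<\frac12$. The *model iteration* for a diagonal matrix $A$ consists of (5), (6), with $s_k=\alpha_kd_k$, and

$$g_{k+1}=g_k+\alpha_kAd_k,\qquad \alpha_k=\begin{cases}\alpha_{k,0},&k\equiv1\pmod 3,\\ \alpha_k^*,&\text{otherwise.}\end{cases} \tag{11}$$

It is homogeneous in $(g_0,d_0)$. We therefore use the normalized states $z_k=(g_k,d_k)/\|g_k\|$, which lie on the manifold $\{(g,d):\|g\|=1,\ g^Td=-1\}$.

Let $R=\operatorname{diag}(-1,1,\dots,1)$ act on both entries of a state, and define $F(z_0)=Rz_3$. Since $R$ commutes with $A$, we have $z_{3m}=R^mF^m(z_0)$. Finally, let $e=(e_1+e_2)/\sqrt2$ and $\bar z=(e,-e)$, where $e_1,e_2$ are the first two coordinate vectors.

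**Lemma 3.1.** *Let $n=2$ and $A=\operatorname{diag}(\lambda_1,\lambda_2)$. For all sufficiently small $\epsilon$, the following hold.*

*(a) $F$ has a fixed point $z_*=\bar z+O(\epsilon)$, the spectral radius of $F'(z_*)$ is less than one, and $F^m(\bar z)\to z_*$.*

*(b) In the cycle starting at $z_*$, the ratio $r=\|g_3\|/\|g_0\|$ is less than one, and*

$$a_1=a_3=1,\qquad a_2<0,\qquad|\beta_1\beta_2\beta_3|<r^2.$$

*(c) In the model run starting at $\bar z$, we have $\omega_0=t\epsilon/(1-b^2)$ and, uniformly in $m\ge0$,*

$$\|g_{3m+3}\|/\|g_{3m}\|=\bar\rho b+O(\epsilon),\qquad \omega_{3m+1}=1+\bar\rho+O(\epsilon),$$

$$\omega_{3m+2}=(\bar\rho\epsilon)^{-2}(1+O(\epsilon)),\qquad \omega_{3m+3}=(\epsilon/b)^2(1+O(\epsilon)).$$

*Proof.* The value $\omega_0=e^TAe$ is immediate. Dividing $A$ and $t$ by the same positive number does not change $g_k,d_k,a_k,\beta_k$, or $\omega_k$ for $k\ge1$. So we may take $t=1/\epsilon$ and $A^{-1}=B=\operatorname{diag}(1+b,1-b)$.

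Let $J$ be the rotation by $\pi/2$. Describe a state by the polar angle $\chi$ of $g$, taken modulo $\pi$, and the slope $p$ defined by $d=-g+pJg$. Put $C=b\cos2\chi$ and $S=b\sin2\chi$. For $\|g\|=1$,

$$g^TBg=1+C,\qquad g^TBJg=-S,\qquad (Jg)^TBJg=1-C.$$

After an exact step, the new gradient $g^+$ is orthogonal to $d$, and $B(g^+-g)$ is parallel to $d$. Hence

$$g^+=c\,(pg+Jg),\qquad c=\frac{p(1+C)-S}{p^2(1+C)-2pS+1-C}. \tag{12}$$

If $c\ne0$, then (6) gives $\beta^+=c^2(1+p^2)-c|c|p\sqrt{1+p^2}$. Since $Jg^+=cd$, the new slope is

$$p^+=\beta^+/c=c(1+p^2)-|c|\,p\sqrt{1+p^2}. \tag{13}$$

We follow one cycle with $\|g_0\|=1$ and $(\chi,p,\epsilon)$ near $(\pi/4,0,0)$. Quantities without a subscript refer to the initial state.

*First step.* Here $c<0$, and $c=-S/(1-C)$ at $p=0$. By (12) and (13),

$$\chi_1=\chi+\tfrac\pi2-\arctan p,\qquad p_1=c(1+p^2)+cp\sqrt{1+p^2}.$$

For comparison, the direction conjugate to $d_0$ has parameter $g_1^Ty_0/d_0^Ty_0=c^2(1+p^2)-cp$, and so has slope $\hat p=c(1+p^2)-p$. In two dimensions, an exact step along this direction reaches the minimizer. Thus (12) gives $\hat p=S_1/(1+C_1)$, and

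$$p_1-\frac{S_1}{1+C_1}=p\big(1+c\sqrt{1+p^2}\big)=\frac{1-C-S}{1-C}\,p+O(p^2).$$

*Second step.* At $p=0$ we have $C_1=-C$, and the denominator in (12) for the state $(\chi_1,p_1)$ equals $(1-b^2)/(1-C)$. The coefficient (12) for this state is therefore

$$c_1=\frac{(1-C)(1-C-S)}{1-b^2}\,p+O(p^2).$$

Write $\omega_1=1+\rho$. At $p=0$ we have $d_1=-Bg_1/(1-C)$ and

$$\alpha_0^*=\frac{1-b^2}{1-C},\qquad\|g_1\|=\frac S{1-C},\qquad\alpha_1^*=1-C,\qquad 1+\rho=\frac{\alpha_0^*}{\alpha_1^*\|g_1\|^2}=\frac{1-b^2}{S^2}.$$

In particular, $\rho=\bar\rho>0$ at $(\chi,p)=(\pi/4,0)$. Since $g_2=-\rho g_1+(1+\rho)c_1(p_1g_1+Jg_1)$, we obtain

$$\chi_2=\chi+\tfrac\pi2-(1+G(\chi))\,p+O(p^2),\qquad G=\frac{(1-C)(1-C-S)}{1-b^2-S^2}.$$

By (5), $p_2=\beta_2(Jg_2)^Td_1/\|g_2\|^2$. The function $\epsilon\beta_2$ is smooth in $(\chi,p,\epsilon)$ and equals $-\rho\alpha_1^*$ at $\epsilon=0$. So $\epsilon p_2$ is smooth and equals $\alpha_1^*p_1=-S$ at $p=\epsilon=0$. Consequently $u=1/p_2$ is smooth, and

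$$u=\epsilon\big(-1/S+O(|p|+\epsilon)\big).$$

*Third step.* Using (12) and (13) with slope $1/u$, we get

$$g_3=\tilde c\,(g_2+uJg_2),\qquad \chi_3=\chi_2+\arctan u,\qquad p_3=\frac{\tilde c\,u\sqrt{1+u^2}}{1+\sqrt{1+u^2}},\qquad\beta_3=\tilde c\,u\,p_3,$$

where

$$\tilde c=\frac{1+C_2-uS_2}{1+C_2-2uS_2+u^2(1-C_2)}=1+O(u).$$

*The return map.* At $(\chi,p,\epsilon)=(\pi/4,0,0)$, with $g_0=e$, these formulas give $Rg_3=\bar\rho b\,e$. So $F$ maps states near $\bar z$ to states near $\bar z$. The reflection $R$ acts as $(\chi,p)\mapsto(\pi-\chi,-p)$. In the coordinates $(\chi,w)$ with $p=\epsilon w$, the map $F$ is therefore

$$\chi\mapsto\frac\pi2-\chi+\epsilon\Big[(1+G(\chi))w+\frac1{S(\chi)}\Big]+O(\epsilon^2),\qquad w\mapsto\frac1{2S(\chi)}+O(\epsilon). \tag{14}$$

By smoothness, the remainder estimates also hold for first derivatives, uniformly for $\chi$ near $\pi/4$ and $|w|\le2$.

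For $\epsilon=0$, the map (14) fixes $P=(\pi/4,1/(2b))$. Its Jacobian there is $\operatorname{diag}(-1,0)$, because $S'(\pi/4)=0$. The implicit function theorem gives a fixed point $P_\epsilon=P+O(\epsilon)$. Moreover,

$$\kappa:=\frac{G'(\pi/4)}{2b}=\frac{2-b}{1-2b^2}>0.$$

Within distance $\tau$ of $P_\epsilon$, the Jacobian of (14) is

$$\begin{pmatrix}-1+\epsilon(\kappa+O(\tau+\epsilon))&O(\epsilon)\\O(\tau+\epsilon)&O(\epsilon)\end{pmatrix}.$$

Use the norm $\max\{|\Delta\chi|,N|\Delta w|\}$, where $N\ge1$ is so large that the upper right entry is at most $N\kappa\epsilon/4$ in modulus. Next fix a small $\tau$, independent of $\epsilon$. For all small $\epsilon$, the weighted row sums are at most $1-\kappa\epsilon/4$ and $\frac12$. Thus $F$ is a contraction of the ball of radius $\tau$ about $P_\epsilon$.

The state $\bar z$ has coordinates $(\pi/4,0)$, and its image $P+O(\epsilon)$ lies in this ball. This proves (a). It also shows that $\chi=\pi/4+O(\epsilon)$ and $p=O(\epsilon)$ at $z_*$ and at every $F^m(\bar z)$.

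For such states, the formulas above give, up to factors $1+O(\epsilon)$,

$$\|g_1\|=b,\qquad\|g_2\|=\|g_3\|=\bar\rho b,\qquad\rho=\bar\rho,\qquad\alpha_0^*=\alpha_3^*=1-b^2,\qquad\alpha_2^*=(1-b^2)(\epsilon/b)^2,$$

$$\beta_1=b^2,\qquad\beta_2=-\bar\rho/\epsilon,\qquad\beta_3=\epsilon^2/(2b^2).$$

Part (c) follows from (8) and (10). Also $\beta_1\beta_2\beta_3=O(\epsilon)$, and

$$a_2=1+\beta_2\rho\|g_1\|^2/\|g_2\|^2=-1/\epsilon+O(1).$$

Finally, $a_1=a_3=1$ because the preceding steps are exact. This proves (b). □

We now fix $\epsilon$ so small that Lemma 3.1 holds and the run in part (c) satisfies, with a uniform positive margin,

$$\frac{\|g_{3m+3}\|}{\|g_{3m}\|}<\frac12,\qquad\omega_{3m}<\frac{1-\sigma}2,\qquad1<\omega_{3m+1}<1+2\bar\rho,\qquad\omega_{3m+2}>3. \tag{15}$$

The next lemma uses the sign of $a_2$ to add negative eigenvalues without losing stability. We identify $\mathbb R^2$ with the span of $e_1,e_2$ in $\mathbb R^n$.

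**Lemma 3.2.** *Let $1\le i\le n-2$. There are $\nu>0$ and $\mu\in(0,\lambda_1)$ such that, for*

$$A=\operatorname{diag}(\lambda_1,\lambda_2,\underbrace{\mu,\dots,\mu}_{n-2-i},\underbrace{-\nu,\dots,-\nu}_{i}),$$

*the spectral radius of $F'(z_*)$ is less than one.*

*Proof.* For any diagonal extension of $\operatorname{diag}(\lambda_1,\lambda_2)$, the plane is invariant and $F$ is smooth near $z_*$. The scalars $\alpha_j,a_j,\beta_j,\|g_j\|$ are unchanged when all components of $(g_0,d_0)$ outside the plane change sign. Their derivatives with respect to these components therefore vanish at $z_*$.

It follows that $F'(z_*)$ is block diagonal. One block is that of Lemma 3.1. By (7) and (11), each further diagonal entry $\lambda$ contributes the block $M(\lambda)/r$, where

$$M(\lambda)=M_2M_1M_0,\qquad M_j=\begin{pmatrix}1&\alpha_j\lambda\\-a_{j+1}&\beta_{j+1}-a_{j+1}\alpha_j\lambda\end{pmatrix}.$$

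The coefficients are those of the planar cycle and do not depend on $\lambda$.

We have $\det M(\lambda)=D:=\beta_1\beta_2\beta_3$, and $|D|<r^2<1$. The trace $T(\lambda)$ of $M(\lambda)$ is a cubic polynomial with leading coefficient

$$-a_1a_2a_3\,\alpha_0\alpha_1\alpha_2>0.$$

Since $T(0)=1+D>0$, it has a negative root $-\nu$.

The first components of $g$ and $d$ at $z_*$ form an eigenvector of $M(\lambda_1)$ with eigenvalue $-r$. Hence $T(\lambda_1)=-r-D/r<0$, and $T$ also has a root $\mu\in(0,\lambda_1)$. At either root $M^2=-DI$, so $M/r$ has spectral radius $\sqrt{|D|}/r<1$. □

In the rest of Sections 3 and 4, $A$ is this matrix, and (10) refers to it. An *$\eta$-run* is a finite or infinite sequence obtained from the model iteration by allowing three perturbations:

- the initial state satisfies $\|z_0-\bar z\|\le\eta$;
- the gradient update is $g_{k+1}=g_k+\alpha_kH_kd_k$, with $\|H_k-A\|\le\eta$;
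- each step prescribed in (11) is multiplied by a factor in $[1-\eta,1+\eta]$.

**Lemma 3.3.** *As $\eta\to0$, the quantities $z_k$, $\omega_k$ and $\|g_k\|/\|g_{k-1}\|$ of an $\eta$-run tend to those of the model run from $\bar z$, uniformly in $k$ and in the perturbations. In particular, there are $\eta_0>0$ and $K\ge6$ such that every $\eta_0$-run is well defined and satisfies (15) and*

$$0<\|g_k\|\le K2^{-k/3}\|g_0\|,\qquad d_k^TAd_k\ge\|d_k\|^2/K,\qquad\omega_k\le K/2. \tag{16}$$

*Proof.* The states $R^mz_{3m}$ are generated by perturbed versions of $F$, in which $H_k$ is replaced by $R^mH_kR^m$. These matrices are also within $\eta$ of $A$. Near the compact set $\{F^m(\bar z):m\ge0\}\cup\{z_*\}$, all quantities computed during a cycle are continuous functions of its initial state and its perturbations.

By Lemma 3.2, there are a chart and a norm near $z_*$ in which $F$ has a Lipschitz constant $q<1$. Take a ball about $z_*$ of arbitrarily small radius $\tau$. For small $\eta$, every perturbed map differs from $F$ by at most $(1-q)\tau$ on this ball, and so maps the ball into itself.

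Choose $m_0$ such that $F^{m_0}(\bar z)$ is interior to the ball. By continuity, for small $\eta$ the first $m_0$ cycles of an $\eta$-run are as close to the model run as we wish, and they end in the ball. Both runs then start every later cycle in the ball, up to the reflection $R^m$. This proves the first assertion.

The model run satisfies (15) with a margin. Its normalized states have compact closure in the plane where $A$ is positive definite. Its ratios $\|g_k\|/\|g_{k-1}\|$ are bounded above and away from zero, and its $\omega_k$ are bounded. The second assertion follows. □

We now show that the line search itself selects the pattern of steps in (11).

**Lemma 3.4.** *There is $\eta>0$, smaller than every $|A_{jj}|$, with the following property. Let $g_0\ne0$, and let $d_0$ and $\alpha_0$ satisfy*

$$g_0^Td_0=-\|g_0\|^2,\qquad\|z_0-\bar z\|\le\eta,\qquad|\alpha_0/\alpha_0^*-1|\le\eta.$$

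*Suppose that $\|\nabla^2f-A\|\le\eta$ on the closed ball $\mathcal B$ of radius $5K^3\|g_0\|$ about $x_0$. If the iteration is continued by Algorithm 2.1, then it is infinite and converges r-linearly to a stationary point in $\mathcal B$.*

*Proof.* Take $\eta\le\eta_0$. We show by induction that the iteration is an $\eta_0$-run with $\alpha_j\le K\alpha_j^*$. Suppose that this holds for the steps leading to $x_k$. By (16),

$$\alpha_j^*\|d_j\|\le K\|g_j\|^2/\|d_j\|\le K\|g_j\|,\qquad j\le k.$$

Since $\sum_{j\ge0}2^{-j/3}<5$, the points $x_k+\omega\alpha_k^*d_k$ with $0\le\omega\le K$ lie in $\mathcal B$. On this segment, $|\phi''/d_k^TAd_k-1|\le K\eta$. Hence, for $\alpha=\omega\alpha_k^*$ with $0<\omega\le K$,

$$\frac{\phi'(\alpha)}{\|g_k\|^2}=-1+\omega(1+\xi),\qquad\frac{\phi(\alpha)-\phi(0)}{\alpha\|g_k\|^2}=-1+\frac\omega2(1+\xi'),\qquad|\xi|,|\xi'|\le K\eta. \tag{17}$$

The secant step computed from $\alpha$ is $\alpha_k^*/(1+\xi)$. Recall that $3\bar\rho=\min\{\sigma,1-2\delta\}$. If $\eta$ is small, independently of $k$, then (17) has three consequences:

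- a trial step with $1\le\omega\le1+2\bar\rho$ satisfies (3) and (4);
- a trial step with $\omega\le(1-\sigma)/2$ or $3\le\omega\le K$ violates (4);
- every such secant step satisfies (3) and (4), and is within relative error $\eta_0$ of $\alpha_k^*$.

For $k=0$, the step has the required form by hypothesis. For $k\ge1$, (15) shows that the guess is accepted when $k\equiv1\pmod3$. Otherwise it is rejected and the first secant step is accepted. In each case

$$g_{k+1}=g_k+\alpha_kH_kd_k,\qquad H_k=\int_0^1\nabla^2f(x_k+s\alpha_kd_k)\,ds,$$

and $\|H_k-A\|\le\eta$. This completes the induction.

Finally, $g_k\ne0$, $g_k\to0$ and $\|s_k\|\le K^32^{-k/3}\|g_0\|$, which gives the conclusion. □

**Theorem 3.5.** *Let $t>0$, $0<\delta<\frac12$, $\delta<\sigma<1$ and $1\le i\le n-2$. There is a nonempty open set $\mathcal H$ of nonsingular symmetric $n\times n$ matrices of index $i$ with the following property.*

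*If $f\in C^2$, $g(x^*)=0$ and $\nabla^2f(x^*)\in\mathcal H$, then there is an open set $U$, of positive lower density at $x^*$, such that from every $x_0\in U$ Algorithm 2.1 generates an infinite sequence converging r-linearly to $x^*$.*

*Proof.* Let $\eta$ be as in Lemma 3.4, with $\eta\le1$, and put

$$\mathcal H=\{H=H^T:\|H-A\|<\eta/(2K)\}.$$

These matrices are nonsingular and have index $i$. Choose a ball $\mathcal N$ about $x^*$ on which $\nabla^2f\in\mathcal H$. Since $\mathcal H$ is convex, all averaged Hessians on $\mathcal N$ are nonsingular, so $x^*$ is the only stationary point in $\mathcal N$.

Let $U$ consist of the points $x_0\ne x^*$ in a small open ball about $x^*$ for which $\big\|g_0/\|g_0\|-e\big\|<\eta/2$. Near $x^*$, this is the preimage of an open cone under the local diffeomorphism $g$. It is therefore open and has positive lower density at $x^*$. If the ball is small enough, then $\mathcal B\subset\mathcal N$ for every $x_0\in U$.

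For $x_0\in U$ we have $\|z_0-\bar z\|\le\eta$, and so $\omega_0<(1-\sigma)/2$. By (17), the guess $\alpha_{0,0}=1$ is rejected, and the secant step $\alpha_0^*/(1+\xi)$ is accepted, now with $|\xi|\le\eta/2$. Lemma 3.4 applies, and the limit must be $x^*$. □

The result does not depend on the details of Step 1. In particular, it survives a common safeguard on interpolation.

**Proposition 3.6.** *Theorem 3.5 remains true, possibly with a different set $\mathcal H$, under any one of the following changes to the line search.*

*(a) Before it is tested, each trial step is multiplied by an arbitrary factor in a sufficiently small fixed neighborhood of $1$.*

*(b) After rejection of the guess, the next trial is the smallest positive zero of $\phi'$.*

*(c) Secant steps are repeated until one is accepted, and each $\alpha_{k,j+1}$ is clipped to $[\alpha_{k,j}/\gamma,\gamma\alpha_{k,j}]$, where $\gamma>\big(\frac{1+\sigma}{1-\sigma}\big)^3$ is fixed.*

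For the value $\sigma=0.1$ used in [1], part (c) allows every $\gamma\ge2$.

*Proof.* For (a), the acceptance and rejection decisions above hold with uniform margins, and $\eta_0$-runs allow relative errors in all steps. For (b), $\phi'$ is increasing on $[0,K\alpha_k^*]$, and by (17) its zero there has the form $\alpha_k^*/(1+\xi)$.

For (c), consider the closed periodic set

$$I=[\ln(1-\sigma),\ln(1+\sigma)]+\mathbb Z\ln\gamma,$$

which has density less than $\frac13$. The logarithms of $t\epsilon/(1-b^2)$, $(\bar\rho\epsilon)^{-2}$ and $(\epsilon/b)^2$ are affine functions of $\ln\epsilon$ with slopes $1,-2,2$. So all three lie outside $I$ for some $\epsilon=\epsilon_0$. Their distances from $I$ are the same for $\epsilon=\epsilon_0\gamma^{-j}$, for every integer $j$.

Carry out the construction with such an $\epsilon$, taking $j$ large and $\eta_0$ small. By Lemmas 3.1(c) and 3.3, $\ln\omega_k$ stays a fixed positive distance from $I$ for $k\not\equiv1\pmod3$. Clipping changes the logarithm of the trial step by $\pm\ln\gamma$. Hence, for small $\eta$, (17) shows that the guess and all clipped trials violate (4).

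These trials move monotonically toward $\alpha_k^*$. After finitely many of them, the secant step is not clipped, and it is accepted. The rest of the proof is unchanged. □

Since only the Hessian at $x^*$ matters, the theorem applies to standard problems. For positive definite $Q$, consider

$$f_Q(x)=\tfrac14\|xx^T-Q\|_F^2.$$

Its stationary points are $0$ and the points $\sqrt m\,v$, where $Qv=mv$ and $\|v\|=1$. Its Hessian is $\|x\|^2I+2xx^T-Q$. Every stationary point is thus either a global minimizer or has a direction of negative curvature. This is the setting in which saddle avoidance would guarantee global optimality of the limit.

**Corollary 3.7.** *Let $t,\delta,\sigma,i,n$ be as in Theorem 3.5. For each $Q$ in a nonempty open set of positive definite matrices, Algorithm 2.1 applied to $f_Q$ converges, from a nonempty open set of starting points, to an eigenvector of the $(i+1)$-st largest eigenvalue of $Q$. This limit is a saddle point.*

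*Proof.* Put $m=\lambda_2/2$ and $Q=mI+2m\,e_2e_2^T-A$. Then $Qe_2=me_2$, and the Hessian of $f_Q$ at $\sqrt m\,e_2$ is $A$. The matrix $Q$ has $i$ eigenvalues equal to $m+\nu$. Its remaining eigenvalues, other than $m$, equal $m-\lambda_1$ or $m-\mu$. These lie in $(0,m)$, since $b>\frac13$ gives $\lambda_1<\lambda_2/2$.

So $Q$ is positive definite, and $m$ is its $(i+1)$-st largest eigenvalue and is simple. A simple eigenpair depends continuously on the matrix. Theorem 3.5 therefore applies to all nearby matrices. □

## 4. Global Convergence Analysis

A descent method cannot converge to a saddle $x^*$ from every point, because the nonempty open set $\{f<f(x^*)\}$ is excluded. In this section, we show that all exceptional starting points can lie in an arbitrarily small ball. The device of collecting distant points by one step on a round quadratic is taken from [8, Remark 6]. There the step must hit the saddle exactly. Here it only has to reach the region described by Lemma 3.4, which makes the example stable under perturbation.

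**Theorem 4.1.** *Let $t,\delta,\sigma,i,n$ be as in Theorem 3.5, and let $\ell>0$. There are $f_0\in C^\infty(\mathbb R^n)$ and $\zeta>0$ such that every $f\in C^2(\mathbb R^n)$ with*

$$|f-f_0|,\ \|\nabla f-\nabla f_0\|,\ \|\nabla^2f-\nabla^2f_0\|\le\zeta^2\quad\text{on }\mathbb R^n$$

*has bounded level sets, a Lipschitz gradient, and a nondegenerate saddle point $x^*$ of index $i$ to which Algorithm 2.1 converges r-linearly from every $x_0$ with $\|x_0\|\ge\ell$.*

*Proof.* Take $\eta$ from Lemma 3.4, and put $\Lambda=\max\{3,\,4t/\eta,\,4\|A\|/(1-\sigma)\}$. Let $\psi$ be a smooth function equal to $1$ for $\|x\|\le\ell/2$ and to $0$ for $\|x\|\ge\ell$. Define

$$f_0(x)=\psi(x)\big(\zeta e^Tx+\tfrac12x^TAx\big)+(1-\psi(x))\tfrac\Lambda2\|x\|^2.$$

Every $f$ as in the statement is coercive and has a bounded Hessian. Below, $\zeta$ is sufficiently small, and the constants in $O(\cdot)$ are independent of $\zeta$, $f$ and $x_0$.

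*Iteration 0.* We have $g_0=\Lambda x_0+O(\zeta^2)$. The trial point $x_0-g_0$ has norm at least $\ell$, and the gradient there is $(1-\Lambda)g_0+O(\zeta^2)$. So (4) fails. The secant step gives

$$\alpha_0=1/\Lambda+O(\zeta^2/\|g_0\|),\qquad x_1=O(\zeta^2),\qquad g_1=\zeta e+O(\zeta^2).$$

It is accepted, because

$$|g_1^Td_0|=O(\zeta)\|g_0\|^2,\qquad f(x_0)-f(x_1)=\big(\tfrac12+O(\zeta^2)\big)\alpha_0\|g_0\|^2.$$

By (5) and (6),

$$\frac{\|d_1+g_1\|}{\|g_1\|}\le\frac{|\beta_1|\,\|g_0\|}{\|g_1\|}\le\frac{2\|g_1\|}{\|g_0\|}+\frac{t\alpha_0\|g_0\|^2}{d_0^Ty_0}=\frac t\Lambda+O(\zeta).$$

Hence $\|z_1-\bar z\|\le\eta$. In particular, $d_1^TAd_1\ge\|d_1\|^2/K$.

*Iteration 1.* The guess satisfies $\alpha_{1,0}\|d_1\|^2\ge\alpha_0\|g_0\|^2\ge\Lambda\ell^2/2$. Since $\|d_1\|=O(\zeta)$, the trial point again has norm at least $\ell$. The gradient there is $g_1+\Lambda\alpha_{1,0}d_1+O(\zeta)$, so

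$$\phi'(\alpha_{1,0})-\phi'(0)=\Lambda\alpha_{1,0}\|d_1\|^2(1+O(\zeta^2)).$$

The guess therefore violates (4), and the first secant step satisfies

$$0<\frac{\alpha_{1,1}}{\alpha_1^*}=\frac{d_1^TAd_1}{\Lambda\|d_1\|^2}(1+O(\zeta^2))\le\frac{1-\sigma}2.$$

The ball of radius $5K^3\|g_1\|=O(\zeta)$ about $x_1$ lies in $\{\|x\|\le\ell/2\}$, where $\|\nabla^2f-A\|\le\zeta^2$. So (17) holds with $|\xi|,|\xi'|\le K\zeta^2$. It shows that $\alpha_{1,1}$ is rejected and that $\alpha_{1,2}=\alpha_1^*(1+O(\zeta^2))$ is accepted.

*Later iterations.* Lemma 3.4 applies with the indices shifted by one. The iterates converge r-linearly to a stationary point in $\{\|x\|\le\ell/2\}$. On this ball the Hessian is within $\zeta^2$ of $A$, so the stationary point is unique, nondegenerate and of index $i$. □

Thus, for any given absolutely continuous distribution of $x_0$, the probability of convergence to a saddle can be made arbitrarily close to one on an open set of objectives. On the same objectives, gradient descent with a small constant step converges to a strict saddle with probability zero [6]. Theorem 4.1 is proved for Step 1 as stated; we do not claim it for the variants in Proposition 3.6.

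## 5. Sharpness of the Results

Theorem 3.5 includes quadratic objectives. Its hypotheses can therefore be tested on them.

**Theorem 5.1.** *Let $f(x)=\frac12x^THx$, where $H$ is symmetric, nonsingular and has a negative eigenvalue.*

*(a) If $H$ has at most one positive eigenvalue, then no infinite sequence generated by Algorithm 2.1 converges to $0$.*

*(b) Consider (2), (5) and (6), either with exact steps and any $t$, or with arbitrary strong Wolfe steps, $t=0$ and $\sigma\le\frac12$. The iterates can reach or converge to $0$ only if $x_0$ is orthogonal to all eigenvectors of $H$ with negative eigenvalues.*

*Proof.* (a) Suppose that such a sequence exists. The values $f(x_k)$ decrease strictly to $0$, so they are positive. Condition (4) implies $d_k^THd_k>0$. The first secant step is then exact and satisfies (3) and (4). Hence every step is either the guess or the exact step.

If the guess were always accepted, then $\alpha_k\|g_k\|^2$ would be a positive constant by (8), and (3) would give $f(x_k)\to-\infty$. So some step is exact. For that step,

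$$d_k^THx_{k+1}=0,\qquad d_k^THd_k>0,\qquad x_{k+1}^THx_{k+1}>0.$$

Thus $H$ is positive definite on a two-dimensional subspace, which is a contradiction.

(b) In both cases the last term of (6) vanishes, so $\beta_k\ge0$ and

$$a_k=1+(1-\cos\theta_k)\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}.$$

This equals $1$ in the first case and is at least $1-2\sigma\ge0$ in the second. Suppose that $Hv=-\nu v$ with $\nu>0$ and $v^Tx_0>0$. Then $v^Td_0>0$, and (7) gives

$$v^Td_k=a_k\nu\,v^Tx_k+\beta_kv^Td_{k-1}.$$

By induction, $v^Td_k\ge0$ and $v^Tx_k\ge v^Tx_0$ for all $k$. □

By part (a), the conclusion of Theorem 3.5 holds for a saddle index $i$ if and only if $i\le n-2$. By part (b), the conclusion fails for exact line searches, although it holds for arbitrarily small $\sigma>0$. For $\sigma\le\frac12$, it also fails at $t=0$, although it holds for every $t>0$.

## 6. Conclusions

The global convergence theorem of [1] cannot be improved from first-order to second-order stationarity in any dimension $n\ge3$. With the initial guess of [1] and secant interpolation, no admissible choice of $t,\delta,\sigma$ gives such an improvement, and neither does a generic objective or a random starting point. Near the saddle, the trapped runs converge r-linearly and meet only positive curvature along their steps, as they would near a minimizer.

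The attracting Hessians constructed here have positive eigenvalues that are small compared with $t$, and we have not estimated the size of $\mathcal H$. Our results therefore do not say how often the phenomenon occurs in practice. It remains open whether the two-term method of [2], for which $a_k\equiv1$, has attracting saddles under the same line search.
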